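# Viterbi Decoding in Forward Passes: Near-Tight Memory Bounds for Acyclic HMMs and Paths with Few State Changes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How often must a Viterbi decoder reread a recording that it has no room to store? SIEVE decodes $T$ observations under a $K$-state Hidden Markov Model (HMM) in $O(K)$ words, but each level of its recursion scans the observations again. We determine how far the number of scans can be reduced, for decoders that read from left to right and Viterbi paths that change state at most $H\le K$ times. The latter condition always holds, with $H=K$, if the HMM is acyclic apart from self-loops.

For $p$ passes and strongly connected components of at most $C$ states, we give the worst-case memory by a single formula, up to the word length and a factor polynomial in $p$. It equals $KH^{1/(2^p-1)}$ for acyclic HMMs, remains so for all $C\le K/\sqrt H$, and equals $KH^{1/p}$ for arbitrary graphs. On acyclic HMMs, $\log_2\log_2K+O(1)$ passes suffice with $O(K)$ words, and $(1-o(1))\log_2\log_2K$ are necessary with $K\,\mathrm{polylog}(KT)$ bits. The lower bounds are unconditional, cover randomized decoders, and use sequences of length $K^{O(p)}$.

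**CCS CONCEPTS:** Theory of computation → Streaming models; Dynamic programming.

**KEYWORDS:** Viterbi decoding, space efficiency, multi-pass lower bounds

## 1 INTRODUCTION

The Viterbi algorithm [13] recovers the most likely state sequence of an HMM from a table with one entry per state and observation. Ciaperoni, Gionis, Katsamanis and Karras [2] replaced the table by divide-and-conquer recomputation. Their algorithm, SIEVE, uses $O(K)$ words and has recursion depth $O(\log K)$ on acyclic HMMs. Its variant SIEVE-Middlepath has depth $O(\log T)$ on all HMMs.

As a concrete case, consider aligning a long recording with its transcript on a small device. If the device's memory is to be independent of $T$, it cannot hold the recording either. Each level of the recursion then becomes another pass over audio that has to be fetched or decompressed again. Unfortunately, the bounds in [2] do not tell us whether these passes are necessary, how many a little extra memory would save, or whether cycles in the HMM really make a difference.

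In this paper, we answer these questions with a lower bound and a nearly matching algorithm. Suppose that strongly connected components have at most $C$ states and that the Viterbi path changes state at most $H\le K$ times. For an integer $\lambda\ge2$, define

$$b_j(\lambda)=\min\Big\{\lambda^{2^{j-1}},\ \Big\lfloor \frac{\lambda K}{C}\Big\rfloor\Big\},\qquad \Phi_p(\lambda)=\prod_{j=1}^p b_j(\lambda). \tag{1}$$

Let $\lambda^*$ be the least integer $\lambda\ge2$ with $\Phi_p(\lambda)\ge H$. We prove that, with $p$ forward passes,

$$O(\lambda^*K)\text{ words suffice, and }\Omega(\lambda^*K/p^5)\text{ bits are necessary.}$$

Table 1 summarizes the consequences.

| HMM graph | Memory for $p$ passes | Passes in near-linear memory ($H=K$) |
|---|---|---|
| Acyclic, with self-loops | $KH^{1/(2^p-1)}$ | $(1+o(1))\log\log K$ |
| $C\le K/\sqrt H$ | $KH^{1/(2^p-1)}$ | $(1+o(1))\log\log K$ |
| Arbitrary | $KH^{1/p}$ | $\Theta(\log K/\log\log K)$ |

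**Table 1:** Memory is given up to the word length and $\mathrm{poly}(p)$. Near-linear means $K\,\mathrm{polylog}(KT)$ bits. Logarithms are binary.

Thus one, two and three passes over an acyclic HMM call for about $K^2$, $K^{4/3}$ and $K^{8/7}$ memory. This holds already for the left-to-right chains of forced alignment. SIEVE's logarithmic number of rounds can be reduced exponentially, but not to a constant. Small components cost no extra memory, in line with the experimental finding in [2] that localized cycles are harmless.

Approximation does not help. Our hard sequences have only one path of positive probability, and a decoder sufficiently far below the threshold misses almost all of its state boundaries (Theorem 1).

The bounds concern the worst case over long sequences. They do not cover decoders with backward or random access to the observations.

## 2 BACKGROUND AND RELATED WORK

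An HMM has $K$ states, an initial distribution $\pi$, transition probabilities $A$ and emission probabilities $B$. Its graph has an edge set $E$ of positive-probability transitions, so $|E|\ge K$. A *component* is a strongly connected component of this graph. We call the HMM *acyclic* if all components are single states. Self-loops are allowed, as in speech models; without them, acyclicity would force $T\le K$.

### 2.1 HMM-based inference over a stream

Given observations $y_1,\dots,y_T$, a path $s_1,\dots,s_T$ has probability $\pi_{s_1}B_{s_1y_1}\prod_{t\ge2}A_{s_{t-1}s_t}B_{s_ty_t}$. We assume that some path has positive probability. The *Viterbi path* is the most probable one. Ties go to the path that is lexicographically least when read from its end, as in the standard algorithm with smallest-index tie-breaking.

**Definition 1 (Change).** *A change of a path is a triple $(t,s_{t-1},s_t)$ with $s_{t-1}\ne s_t$. We call $t$ its time.*

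**Problem 1 (streamed decoding).** *Let $1\le C,H\le K$. We are given a $K$-state HMM with components of at most $C$ states, and observations whose Viterbi path has at most $H$ changes. Reading the observations from left to right $p$ times, find the changes and the last state of that path.*

The HMM is read-only and is not charged to memory. The answer, which takes $O(K)$ words, is produced from the final memory contents.

Our lower bounds count bits. They give the decoder unlimited computation, free random bits, and free knowledge of $T$, the pass number and its position. Our upper bound counts words of $\mathrm{polylog}(KT)$ bits. It assumes that a word holds an index or a path score, that score arithmetic is exact, and that entries of $A$, $B$ and the in-neighbour lists are accessible in constant time.

### 2.2 Space-efficient Viterbi decoding

The Viterbi recursion maintains, for each state, the score of the best path ending there, called its *survivor*. Token passing [14] attaches a history to each survivor, which solves Problem 1 in one pass and $O(KH)$ words. On-line Viterbi [11] saves memory when survivors merge, and checkpointing [12] uses $O(K\sqrt T)$ words.

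Linear-space methods follow the divide-and-conquer principle of Hirschberg [6]. They include SIEVE [2], its beam-search version [3], FLASH Viterbi [4], and a recent forced aligner [10]. Nye [8] extends the principle to dynamic programs of bounded width and gives a one-pass lower bound linear in the width. Backurs and Tzamos [1] give conditional lower bounds on running time. We know of no earlier multi-pass lower bound for Problem 1 that is superlinear in $K$.

### 2.3 Pass elimination

The closest work concerns a different problem. Liben-Nowell, Vee and Zhu [7] find a longest increasing subsequence of length $k$ in $p$ passes and $O(k^{1+1/(2^p-1)})$ words. Guha and McGregor [5] prove this exponent optimal by *pass elimination*, which they also apply to pointer jumping in trees listed in post-order.

The repeated squaring in Equation (1) comes from [7], and our Lemma 3 is a form of pass elimination, proved here in full. For fixed $p$, the exponent we obtain for chains is the HMM counterpart of their result. We add the realization of hard instances inside a fixed sparse HMM, the dependence on $H$ and $C$, and the hardness of recovering even a small fraction of the path.

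## 3 THE LOWER BOUND

**Theorem 1.** *Let $0<\varepsilon<1$, let $p,\lambda\ge1$ be integers, and put $\gamma=40\lceil5120p^4/\varepsilon^3\rceil$. Suppose that $\Phi_p(\gamma\lambda)\le H$. Then there is a $K$-state HMM with $O(K)$ edges, $O(K)$ symbols and components of at most $C$ states, and a distribution over sequences of a common length $T=O(K^{2p+1}/\varepsilon)$, such that:*

1. *Each sequence has exactly one path of positive probability, and this path has at most $H$ changes.*
2. *If a randomized $p$-pass algorithm with $\lambda K$ bits outputs at most $H$ time points, then in expectation they include at most an $\varepsilon$ fraction of the path's change times.*

In particular, such an algorithm finds a path of positive probability with probability at most $\varepsilon$.

As a starting point, consider one pass. We keep many candidate paths, called *lanes*, alive with random timings, and reveal only at the end which one survives. To defeat more passes, we replace each step of each lane by a smaller copy of the whole construction. The copies run one after another, so different lanes can use the same states for them. Successive copies on one lane can share states only if the graph has cycles, which explains the different exponents in Table 1.

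### 3.1 Copy programs and selector trees

We first build an HMM that executes assignments. It has *stages* $0,\dots,\ell_0$, each with $W$ *registers*. A register $x$ comes with three states and the edges $\mathrm{in}_x\to x\to\mathrm{out}_x$. Between consecutive stages there is one *gate* state $g$. It has edges $\mathrm{out}_x\to g$ for all $x$ in the earlier stage and $g\to\mathrm{in}_y$ for all $y$ in the later one.

In the cyclic version, each stage is also partitioned into *clusters*. Each cluster has its own gate $g$, with edges $\mathrm{out}_x\to g\to\mathrm{in}_x$ for all its registers $x$. In both versions, every state has a self-loop.

All paths start in a *source* register in stage $0$, and one register of stage $\ell_0$ is the *sink*. The symbols are a blank $\square$, an end marker $\dashv$, and $\mathrm{get}_x,\mathrm{put}_x$ for each register $x$. The emissions are as follows.

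- A gate emits only $\square$.
- State $\mathrm{out}_x$ emits only $\mathrm{get}_x$, and $\mathrm{in}_x$ emits only $\mathrm{put}_x$.
- State $x$ emits everything except $\mathrm{put}_x$ and $\dashv$. The sink may also emit $\dashv$.

Transitions and emissions are uniform over the permitted options.

**Definition 2 (Copy Program).** *A copy program is a sequence of no-ops and assignments $y\leftarrow x$, where $y$ lies in the stage after that of $x$, or in the cluster of $x$ (possibly $y=x$). We encode a no-op as $\square\square\square\square$ and an assignment as $\mathrm{get}_x\,\square\,\mathrm{put}_y\,\square$. The whole encoding is preceded by $\square$ and followed by $\dashv$.*

**Definition 3 (Trace).** *Walk backwards through a program, initially holding register $y$. On meeting an assignment to the held register, record it and hold its right-hand side instead. The recorded assignments form the trace of $y$. The register held when the walk ends is the origin of the trace.*

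**Lemma 1.** *If the trace of the sink originates at the source, the encoded program has exactly one path of positive probability. Its change times are the four positions of each assignment in the trace.*

*Proof.* Suppose a path is in a register $z$ just before an instruction. During a no-op it must stay in $z$.

During $y\leftarrow x$, it can stay in $z$ throughout if and only if $z\ne y$. It can leave $z$ only on the first symbol, and only if $z=x$. The symbols then force it through $\mathrm{out}_x$, the unique gate joining $\mathrm{out}_x$ to $\mathrm{in}_y$, the state $\mathrm{in}_y$, and $y$.

Hence the path is in a register after every instruction. That register determines both the route during the instruction and the register before it, by the rule in Definition 3. The end marker forces the last register to be the sink. The resulting path starts at the source, so it has positive probability. ∎

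Our random programs are driven by the following object.

**Definition 4 (Selector Tree).** *A selector tree has depth $p$. Each node at depth $j-1$ has $N_j=m_jn_j$ ordered children, partitioned by a rule depending only on $j$ into $m_j$ lanes of $n_j$ children. The node's label, its selector, is a uniformly random lane. Each leaf has a uniformly random label in $\{1,\dots,D\}$. All labels are independent. A leaf is live if every non-root node on its path from the root lies in the lane selected by its parent.*

There are exactly $n_1\cdots n_p$ live leaves. We associate with each node a program, its *gadget*, which copies a given register $x$ to a given register $y$. The gadget of a leaf with label $z$ has $D$ instructions: the $z$-th is $y\leftarrow x$, and the others are no-ops. The root's gadget copies the source to the sink.

The top $r$ levels move forward through the stages, and any remaining levels use clusters. We fix $r$ and the other parameters in Section 3.5. Throughout, $\eta=\varepsilon/(8p)$.

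### 3.2 Acyclic Case

A gadget at depth $j\le r$ has a *span* $\ell_j$: its target $y$ lies $\ell_j$ stages after $x$. It writes only to $y$ and to the stages strictly between $x$ and $y$. In the acyclic case, $r=p$ and $\ell_p=1$.

For $1\le j\le r$, set

$$h_j=\lceil\eta n_j\ell_j\rceil,\qquad m_j=h_jW,\qquad \ell_{j-1}=n_j\ell_j+h_j+1. \tag{2}$$

Consider a node at depth $j-1$. Write $(i,c)$ for the $c$-th register of the $i$-th stage after $x$. The lanes are the pairs $(i,c)$ with $1\le i\le h_j$ and $1\le c\le W$. The gadget has three parts.

1. **Fill.** For $i=1,\dots,h_j$ and each $c$, assign $(i,c)\leftarrow(i-1,c)$, using $x$ as the right-hand side when $i=1$.
2. **Advance.** For $u=0,\dots,n_j-1$, for $i=h_j$ down to $1$, and for each $c$, run a child gadget from $(i+u\ell_j,c)$ to $(i+(u+1)\ell_j,c)$. This child belongs to lane $(i,c)$.
3. **Select.** If the selector is $(i,c)$, copy $(i+n_j\ell_j,c)$ to $y$ one stage at a time. This takes $h_j+1-i$ assignments. Pad them with no-ops to $h_j$ instructions.

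When a child runs, the lanes that have already moved in this round are in its target stage or beyond. The other lanes are in its starting stage or before. No other lane occupies its target register. Therefore a child never overwrites the current register of another lane.

By induction, the trace of $y$ originates at $x$. It consists of the traces of the $n_j$ children in the selected lane and $h_j+1$ further assignments.

### 3.3 General Case

When $r<p$, every cluster consists of $p$ *groups* of $w$ registers. A gadget at depth $j>r$ has $y=x$, where $x$ belongs to group $j$. It writes only to $x$ and to groups $j+1,\dots,p$ of the same cluster.

For a node at depth $j-1\ge r$, each lane is a single register.

- If $j=r+1$, we set $\ell_r=2$. The lanes are the group-$j$ registers of all clusters in the stage between $x$ and $y$. Thus $m_j=W/p$.
- If $j\ge r+2$, the lanes are the group-$j$ registers of the cluster of $x$. Thus $m_j=w$.

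The gadget first copies $x$ to every lane. Then, for each lane $x'$, it runs $n_j$ child gadgets from $x'$ to $x'$. Finally it copies the selected lane to $y$.

Again no child overwrites another lane. The trace of $y$ originates at $x$ and consists of the traces of the $n_j$ selected children and two further assignments.

We have established the following.

**Lemma 2.** *In the root's gadget, the trace of the sink originates at the source and contains the assignment of every live leaf. Its length is $a_0$, where $a_p=1$ and*

$$a_{j-1}=\begin{cases}n_ja_j+h_j+1,& j\le r,\\ n_ja_j+2,& j>r.\end{cases}$$

Each label controls one block of symbols at a fixed position. The blocks appear in post-order, and all other symbols are fixed. A $p$-pass algorithm on the observations is therefore also a $p$-pass algorithm, with the same memory, on the labels in post-order.

### 3.4 One level per pass

Distances between distributions are total variation distances.

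**Lemma 3.** *Let a deterministic algorithm with $M$ bits make $p$ passes over the labels of a selector tree in post-order, ending with memory $F_p$. Let $v_p$ be a uniformly random live leaf, with label $z$. Then $(v_p,F_p,z)$ is within distance $\sum_{j=1}^p\sqrt{jM/N_j}$ of a distribution in which $z$ is uniform and independent of $(v_p,F_p)$.*

*Proof.* Let $v_0$ be the root, and let $v_j$ be a uniformly random child in the lane selected by $v_{j-1}$. Let $X_j$ be the labels in the subtree of $v_j$, and let $L_j$ and $R_j$ be the labels before and after them in the stream. Let $F_i$ be the memory after pass $i$, with $F_0$ fixed, and put

$$V_j=(v_j,L_j,F_1,\dots,F_j).$$

Call a distribution of pairs $(V,X)$ *ideal* if $X$ is a uniformly random labelling independent of $V$. We show by induction that $(V_j,X_j)$ is within distance $\sum_{i\le j}\sqrt{iM/N_i}$ of an ideal distribution. The case $j=0$ is immediate, and the case $j=p$ gives the lemma.

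Fix $j\ge1$, drop the index $j-1$ from $v,V,L,X,R$, and put $N=N_j$. Write $X=(Z_1,\dots,Z_N,\sigma)$, where $Z_i$ labels the subtree of the $i$-th child and $\sigma$ is the selector of $v$. Let $J$ be the index of the child $v_j$.

For $i\le j$, let $U_i$ be the memory that pass $i$ reaches from $F_{i-1}$ after reading $L,Z_1,\dots,Z_N$. Then $U=(U_1,\dots,U_j)$ has $jM$ bits and is a function of $(V,Z_1,\dots,Z_N)$.

*Step 1: the distribution of $F_j$ given $(V,X,J)$ depends only on $(V,U,\sigma)$.* Conditioning on $v$ only fixes the selectors of its proper ancestors, which belong to $R$. So $L$, $X$ and $R$ are independent given $v$.

Given also $L$ and $X$, conditioning on $F_1,\dots,F_{j-1}$ imposes exactly the following constraint on $R$: for each $i<j$, pass $i$, resumed from $U_i$, ends in $F_i$ after reading $\sigma,R$. This constraint involves $X$ only through $(U,\sigma)$. The index $J$ is drawn from lane $\sigma$ with independent randomness, so it says nothing further about $R$. Finally, $F_j$ is a function of $(v,U_j,\sigma,R)$. This proves Step 1.

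Denote the conditional distribution by $\kappa(\cdot\mid V,U,\sigma)$, and define it arbitrarily on arguments that never occur. Then $(V_j,X_j)$ arises from $(V,X)$ by a randomized map: draw $J$ from lane $\sigma$, compute $U$, draw $F_j$ from $\kappa$, and return

$$V_j=(V,J,Z_{<J},F_j),\qquad X_j=Z_J.$$

*Step 2: this map sends an ideal distribution close to an ideal one.* On ideal input, the $Z_i$ are independent of each other and of $V$. The index $J$ is uniform on $\{1,\dots,N\}$, is independent of $(V,Z_1,\dots,Z_N)$, and determines $\sigma$. Data processing and the chain rule for mutual information give

$$I(X_j;V_j)\le I(Z_J;V,J,Z_{<J},U)=\frac1N\sum_{i=1}^N I(Z_i;U\mid V,Z_{<i})\le\frac{jM}{N}.$$

The labelling $Z_J$ is uniform. By Pinsker's inequality, the output is within distance $\sqrt{jM/N}$ of an ideal distribution.

A randomized map does not increase distances, so the triangle inequality completes the induction. ∎

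### 3.5 Proof of Theorem 1

**Parameters.** Put $\mu=\gamma\lambda/40$, $n_j=b_j(\mu)$ and $D=\lceil2H/\varepsilon\rceil$. Each $n_j$ is at least $\mu$. Since $b_1$ is the identity and every $b_j$ is nondecreasing,

$$40\,n_1\cdots n_p\le\Phi_p(\gamma\lambda)\le H\le K. \tag{3}$$

We distinguish two cases, writing $P=n_1\cdots n_r$ in both.

*If $n_j=\mu^{2^{j-1}}$ for all $j\le p$,* we use the acyclic construction, with $r=p$ and $W=\lfloor K/(20P)\rfloor$.

*Otherwise,* let $r+1$ be the last index $j$ with $n_j=\mu^{2^{j-1}}$. Then $n_j=\lfloor\mu K/C\rfloor$ for $r+2\le j\le p$. From $n_{r+1}=\mu P\le\mu K/C$ we get $C\le K/P$. From $n_p\le K/40$ we get $C>\mu\ge20p$. Set
$$w=\lfloor C/(20p)\rfloor\ge C/(40p).$$
As $pw\le K/(20P)$, we can let $W$ be the largest positive multiple of $pw$ not exceeding $K/(20P)$. Components have at most $3pw+1\le C$ states.

In both cases,

$$K/40\le PW\le K/20,\qquad n_j\ge\mu\,n_1\cdots n_{j-1}\quad\text{for }j\le\min\{r+1,p\}. \tag{4}$$

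**Size.** We have $\eta n_j\ge\eta\mu\ge2$, so $h_j+1\le2\eta n_j\ell_j$ for $j\le r$. Also $\ell_j\le a_j$, because an assignment advances at most one stage. Hence

$$\ell_{j-1}\le(1+2\eta)n_j\ell_j\quad(j\le r),\qquad a_{j-1}\le(1+2\eta)n_ja_j\quad(j\le p).$$

Since $(1+2\eta)^p\le e^{\varepsilon/4}<3/2$ and $\ell_r\le2$, there are at most $4P$ stages. Each accounts for at most $5W$ states, so by (4) we use at most $K$ states. We pad with isolated states to reach $K$.

By Lemmas 1 and 2, there is exactly one path of positive probability. It has $4a_0\le6n_1\cdots n_p\le H$ changes, which proves part 1. Live leaves account for a fraction $n_1\cdots n_p/a_0\ge1-\varepsilon/4$ of these changes.

As $m_j,n_j\le K$, the tree has $O(K^{2p})$ nodes. Each contributes $O(K/\varepsilon)$ instructions of its own, which gives the bound on $T$.

**Branching.** For $j\le r$, we have $\ell_j\ge n_{j+1}\cdots n_r$. Equations (2) and (4) then give

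$$N_j\ge\eta n_j^2\ell_jW\ge\eta\mu PW\ge\eta\mu K/40.$$

For $j=r+1$, we have $N_j=\mu PW/p\ge\mu K/(40p)$. For $j\ge r+2$, we have $N_j\ge\frac{\mu K}{2C}\cdot\frac{C}{40p}=\frac{\mu K}{80p}$. Thus, at every level,

$$N_j\ge\frac{\varepsilon\mu K}{320p}\ge\frac{16p^3\lambda K}{\varepsilon^2}.$$

With $M=\lambda K$, the distance in Lemma 3 is at most $\varepsilon/4$.

**Recovered changes.** By averaging, it suffices to treat each fixed choice of the algorithm's random bits. The output is then determined by $F_p$, and it meets at most $H$ of the $D$ instruction slots of any leaf. By Lemma 3, it meets the assignment of a random live leaf with probability at most $H/D+\varepsilon/4\le3\varepsilon/4$. Changes outside live leaves form at most an $\varepsilon/4$ fraction of all changes. This proves part 2. ∎

### 3.6 Forced alignment

A *chain* is an HMM whose graph is a directed path, possibly with self-loops. It is the simplest model for aligning a recording with a known transcript.

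**Theorem 2.** *Let $C=1$, $H=K$ and $(\gamma\lambda)^{2^p-1}\le K$. Then the conclusions of Theorem 1 hold for a chain with at most $K$ states. There is also a chain with three symbols and $O(K\log K)$ states on which no $p$-pass algorithm with $\lambda K$ bits finds the Viterbi path with worst-case probability above $\varepsilon$.*

*Proof.* With $C=1$, Section 3.5 is in its first case, since the second forces $C>\mu$. Replace $n_p$ by $Wn_p$, and then $W$ by $1$. This preserves $PW$ and (4), and we still have $6n_1\cdots n_p\le K$. The rest of the proof is unchanged. With one register per stage, the graph is a chain.

For the second claim, use the same programs and call the registers $x_0,\dots,x_{\ell_0}$. Let $c_i=110\beta_10\beta_20\cdots\beta_k0$, where $\beta_1\cdots\beta_k$ is the binary expansion of $i$, padded to $k=O(\log K)$ digits. Encode $x_i\leftarrow x_{i-1}$ as $c_i0$, and a no-op as equally many zeros. Begin with $0$ and end with $\dashv$.

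Join $x_{i-1}$ to $x_i$ by a path of loop-free states that emits exactly $c_i$. Registers other than the sink emit $0$ and $1$ uniformly. Their self-loop probabilities lie in $(3/4,1)$ and strictly decrease with $i$. The sink is absorbing and emits the three symbols uniformly.

The string $11$ occurs only at the start of a codeword. A path of positive probability therefore amounts to a choice of assignments to $x_1,\dots,x_{\ell_0}$ at increasing times. The probability per observation spent in $x_i$ strictly decreases with $i$, so the path's probability strictly increases with each chosen time. By backward induction, the trace makes all these times as late as possible. It is thus the unique Viterbi path.

This path reveals the label of every live leaf. By Lemma 3, it is found with probability at most $1/D+\varepsilon/4\le\varepsilon$. ∎

## 4 A MATCHING ALGORITHM

Like SIEVE, our algorithm splits the path at known points and restricts each piece to a smaller set of states. It uses the memory freed by the restriction to find more splitting points in the next pass.

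**Theorem 3.** *If $\lambda\ge2$ is an integer and $\Phi_p(\lambda)\ge H$, then Problem 1 can be solved deterministically in at most $p$ passes and $O(\lambda K)$ words. The running time is $O(p|E|T)$ in general and $O(|E|T)$ on acyclic HMMs.*

### 4.1 Blocks and marks

We may assume that $\lambda\le K+1$ and that $p\ge1$ is minimal. Then $p=O(\log 2K)$, and all quantities below fit in $O(1)$ words. Write $b_j=b_j(\lambda)$ and $\Phi_j=\Phi_j(\lambda)$, with $\Phi_0=1$. Put $k_j=K/\Phi_j$ and $d_j=\Phi_p/\Phi_j$.

Sort the components topologically. For a state $s$, let $\nu(s)$ count the states in earlier components, and let $e(s)$ count the edges entering those states. The quantity

$$\mathrm{pos}(s)=\tfrac12\big(\nu(s)+e(s)K/|E|\big)\in[0,K)$$

never decreases along a path.

**Definition 5 (Block).** *A $j$-block is a maximal set of states with the same value of $\lfloor\mathrm{pos}(s)/k_j\rfloor$.*

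There is one $0$-block, and each $(j-1)$-block is a union of at most $b_j$ $j$-blocks. A $j$-block consists of consecutive components. Without its last component, it has fewer than $2k_j$ states and fewer than $2k_j|E|/K$ incoming edges.

**Definition 6 (Mark).** *For $1\le j\le p$, the $i$-th change of a path is a $j$-mark if $d_j$ divides $i$ or if its two states lie in different $j$-blocks. There are no $0$-marks.*

Every $(j-1)$-mark is a $j$-mark, and every change is a $p$-mark. We store each mark together with its number $i$.

**Algorithm 1.** For $j=1,\dots,p$, the known $(j-1)$-marks cut the Viterbi path into *segments*. Pass $j$ treats these segments from left to right.

1. Run the Viterbi recursion over the segment's observations, restricted to the $(j-1)$-block that contains it. Start from its known first state, or from $\pi$ for the first segment.
2. With each survivor, keep its number of changes since time 1 and a list of its first $2b_j$ $j$-marks within the segment.
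3. At the end of the segment, save the list belonging to its last state.

In pass 1, the block is the whole state space, and the last state is the one with the best score. In later passes, the last state of every segment is known and identifies its block.

### 4.2 Proof of Correctness

*Proof of Theorem 3.* Assume that the $(j-1)$-marks of the Viterbi path are known. Each segment lies in one $(j-1)$-block. It has at most $d_{j-1}$ changes; for $j=1$, this is the assumption $H\le\Phi_p$. At most $b_j$ of their numbers are multiples of $d_j$, and fewer than $b_j$ of them cross between $j$-blocks. So the segment contains fewer than $2b_j$ $j$-marks.

The segment is optimal among paths with its boundary conditions, and it is least under our tie-breaking rule. Otherwise, replacing it would improve the whole path. Hence the restricted recursion selects it as the survivor of its last state, and its list is complete. By induction, pass $p$ finds all changes.

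For the memory bound, observe that $b_j\le\lambda\Phi_{j-1}$. If an earlier factor equals $\lfloor\lambda K/C\rfloor$, this is immediate. Otherwise $\lambda\Phi_{j-1}=\lambda^{2^{j-1}}$. The lists therefore hold at most

$$(2k_{j-1}+C)\cdot2b_j\le6\lambda K$$

marks. The saved marks and all other data take $O(K)$ words.

We store the lists as shared linked lists with reference counts. An observation then costs amortized time linear in the states and edges examined, which is $O(|E|)$.

If $C=1$, the last component of a block is a single state. We find its in-neighbours within the block by at most $2k_{j-1}+1$ lookups in $A$. Pass $j$ then takes $O((k_{j-1}|E|/K+1)T)$ time. Since $k_j\le k_{j-1}/2$, the total is $O(|E|T)$. ∎

### 4.3 The trade-off

The lower bounds below apply to decoders with success probability at least $2/3$, for sufficiently large $K$.

**Corollary 1.** *Problem 1 can be solved with $O(\lambda^*K)$ words and requires $\Omega(\lambda^*K/p^5)$ bits.*

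*Proof.* The upper bound is Theorem 3. For the lower bound, take $\varepsilon=1/2$, so that $\gamma=O(p^4)$. If $\lambda^*>\gamma$, apply Theorem 1 with $\lambda=\lfloor(\lambda^*-1)/\gamma\rfloor$.

Otherwise it suffices to prove a bound of $\Omega(K/p)$. Distinguishing disjoint subsets of $\{1,\dots,K\}$ from subsets with exactly one common element takes $\Omega(K)$ bits of bounded-error randomized communication [9].

Take $K$ equally likely initial states with only self-loops. State $i$ emits a blank and every symbol of $\{1,\dots,K\}$ except $i$. Each of the two players lists the complement of their set, padded with blanks to length $K$. If the sets share one element, the Viterbi path stays in it. A decoder with $M$ bits, followed by a check of its answer, gives a protocol with $2pM+O(\log K)$ bits. ∎

**Corollary 2.** *If $C\le K/\sqrt H$, then $\lambda^*=\Theta(H^{1/(2^p-1)})$. If $C=K$, then $\lambda^*=\Theta(H^{1/p})$.*

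*Proof.* If $C=K$, then $\Phi_p(\lambda)=\lambda^p$.

Now let $C\le K/\sqrt H$. We always have $\Phi_p(\lambda)\le\lambda^{2^p-1}$. If the inequality is strict, take the first $j$ with $\lambda^{2^{j-1}}>\lfloor\lambda K/C\rfloor$. Then $\Phi_{j-1}(\lambda)>K/C\ge\sqrt H$ and $b_j(\lambda)\ge\sqrt H$, so $\Phi_p(\lambda)\ge H$. Thus $\Phi_p(\lambda)\ge H$ exactly when $\lambda^{2^p-1}\ge H$. ∎

**Corollary 3.** *Let $H=K$.*

1. *If $C\le\sqrt K$, then $\lceil\log(1+\log K)\rceil$ passes suffice with $O(K)$ words. With $K\,\mathrm{polylog}(KT)$ bits, $\log\log K-\log\log\log K-O(1)$ passes are necessary, even on chains.*
2. *If $C=K$, then $O(\log K/\log\log K)$ passes suffice with $O(K\log K)$ words. With $K\,\mathrm{polylog}(KT)$ bits, $\Omega(\log K/\log\log K)$ passes are necessary.*

*Proof.* For the upper bounds, take $\lambda=2$ and $\lambda=\lceil\log K\rceil$, respectively.

For the lower bounds, we may assume $p\le\log K$. The hard sequences then have $\log T=O(\log^2K)$, so the decoder uses at most $\lambda K$ bits with $\gamma\lambda=\mathrm{polylog}(K)$. Theorem 2 forces $(\gamma\lambda)^{2^p-1}>K$ in the first case. Theorem 1 forces $(\gamma\lambda)^p>K$ in the second. Taking logarithms gives the claims. ∎

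## 5 CONCLUSIONS

We determined the memory needed for Viterbi decoding in $p$ forward passes, up to the word length and a factor polynomial in $p$, for paths with at most $K$ changes. On acyclic HMMs, SIEVE's $O(\log K)$ rounds can be reduced to $\log\log K+O(1)$, with $O(K)$ words and $O(|E|T)$ time. This count is asymptotically optimal even for chains. Components of up to $\sqrt K$ states leave it unchanged, whereas unrestricted cycles raise it almost exponentially.

Two questions remain. Our instances are easy for a single backward pass, and the proof of Lemma 3 uses the common direction of all passes, so we leave open the trade-off for decoders that alternate direction. Our instances are also adversarial, and it would be useful to know whether fewer passes suffice when the observations are sampled from the HMM itself.

## REFERENCES

[1] Arturs Backurs and Christos Tzamos. 2017. Improving Viterbi is hard: Better runtimes imply faster clique algorithms. In *ICML*.

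[2] Martino Ciaperoni, Aristides Gionis, Athanasios Katsamanis, and Panagiotis Karras. 2022. SIEVE: A space-efficient algorithm for Viterbi decoding. In *SIGMOD*.

[3] Martino Ciaperoni, Athanasios Katsamanis, Aristides Gionis, and Panagiotis Karras. 2024. Beam-search SIEVE for low-memory speech recognition. In *Interspeech*.

[4] Ziheng Deng, Xue Liu, Jiantong Jiang, Yankai Li, Qingxu Deng, and Xiaochun Yang. 2025. FLASH Viterbi: Fast and adaptive Viterbi decoding for modern data systems. arXiv:2510.19301.

[5] Sudipto Guha and Andrew McGregor. 2008. Tight lower bounds for multi-pass stream computation via pass elimination. In *ICALP*.

[6] Daniel S. Hirschberg. 1975. A linear space algorithm for computing maximal common subsequences. *Communications of the ACM* 18, 6, 341–343.

[7] David Liben-Nowell, Erik Vee, and An Zhu. 2006. Finding longest increasing and common subsequences in streaming data. *Journal of Combinatorial Optimization* 11, 2, 155–175.

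[8] Logan Nye. 2025. Universal Hirschberg for width bounded dynamic programs. arXiv:2512.10132.

[9] Alexander A. Razborov. 1992. On the distributional complexity of disjointness. *Theoretical Computer Science* 106, 2, 385–390.

[10] Lawry Sorenson, Michael Crandall, Eric K. Ringger, and Stephen D. Richardson. 2026. Scaling forced alignment to end-user devices. arXiv:2609.21145.

[11] Rastislav Šrámek, Broňa Brejová, and Tomáš Vinař. 2007. On-line Viterbi algorithm and its relationship to random walks. arXiv:0704.0062.

[12] Christopher Tarnas and Richard Hughey. 1998. Reduced space hidden Markov model training. *Bioinformatics* 14, 5, 401–406.

[13] Andrew J. Viterbi. 1967. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory* 13, 2, 260–269.

[14] Steve J. Young, N. H. Russell, and J. H. S. Thornton. 1989. *Token passing: A simple conceptual model for connected speech recognition systems.* University of Cambridge, Department of Engineering.
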